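# Fixed, but is it right? Metric repair and the round sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric repair turns corrupted distances into a metric by changing as few of them as possible or, in its convex form, by minimizing the total change. One hopes that the result is close to the uncorrupted distances. We ask for which underlying spaces this is so, when the number of sample points grows and a fixed small fraction of the distances is corrupted at random.

Among closed Riemannian manifolds, the answer is the round spheres and no others. On spheres we find the exact phase transition of $\ell_1$ repair. For points in a convex body of dimension $m\ge2$, $\ell_1$ repair is biased at every corruption rate $p$ as soon as some distances are shortened, and its mean error is $\Theta(p^{(m+2)/(m-1)})$ for small $p$. With uniform noise, the sparsest repair recovers the distances in the plane for small $p$, and fails for every $p$ in dimension three and higher.

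## I. INTRODUCTION

Measured distances often violate the triangle inequality, while the methods applied to them assume it. Brickell, et al. [2] proposed replacing such data with the nearest metric. Gilbert and Jain [1] and, independently, Fan, et al. [3] proposed changing as few entries as possible. Most later work concerns the complexity of this task. It is NP-hard [3], Cohen-Addad, et al. [4] gave an $O(\log n)$-approximation, and Fan [5] recently showed that every $\ell_1$-nearest metric is a $6.174$-approximation.

These guarantees count changed entries and do not compare the output with the truth. Gilbert and Jain give approximate recovery of a sparsely corrupted metric as a reason to seek sparse repairs, and they note that exact recovery is generally impossible. The work closest to ours is an experimental study by Etgar and Gilbert [6], who find that repair algorithms often fail to move data toward a known ground truth. Blouvshtein and Cohen-Or [7] detect outliers by counting broken triangles. Huang, et al. [8] denoise distances by a different method, averaging over clusters. We know of no theorem that says when an optimal repair is right.

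We ask *which spaces optimal repair recovers*. Decrease only repair recovers them all. For increase only and general repair, under either cost, a closed manifold tolerates a positive rate of every kind of admissible noise if and only if it is a round sphere (Theorem IV.10). The obstruction is a pair of points whose shortest path cannot be prolonged at either end. Shortening such a distance breaks only triangles that have a very short side. Unless the manifold is a round sphere, these pairs outnumber the very short ones, so it is cheaper to alter the correct short distances than to fix the corrupted long ones. We also find the exact $\ell_1$ threshold on spheres (Theorem IV.8) and analyze the Euclidean model suggested by the experiments of [1] (Theorem V.3).

Our positive results use dual certificates in the manner of Candès and Tao [9]. Here they are fractional packings of triangles, as in the cycle-packing duality of [5]. The classification relies on the solution of Blaschke's wiedersehen problem [11]–[14] and on a theorem of Albano and Cannarsa [15].

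Section III states the problem, Section IV treats the repair scenarios and manifolds, and Section V treats Euclidean data.

## II. Preliminaries and Notation

A symmetric nonnegative $n\times n$ matrix with zero diagonal is *metric* if $D_{il}\le D_{ij}+D_{jl}$ for all $i,j,l$. As in [1], $il$ is on the *left* of this inequality, $ij$ and $jl$ are on the *right*, and a triangle that violates one of its inequalities is *broken*. Sums and norms run over the $N=\binom n2$ unordered pairs.

A *space* $(M,d,\mu)$ is a compact metric space with an atomless Borel probability measure. *Manifolds* are smooth, closed, connected and Riemannian. Manifolds and convex bodies have dimension $m$ and carry normalized volume, so balls of radius $r\le\operatorname{diam}M$ have measure between $cr^m$ and $Cr^m$. The positive constants $c,C$ never depend on $n$, $r$ or the corruption rate. Densities are taken with respect to powers of $\mu$.

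An *$\eta$-partition* divides $M$, up to a null set, into finitely many cells of positive measure and diameter at most $\eta$. To *blur* a point is to replace it by an independent $\mu$-random point of its cell. Blurring averages densities, so it preserves constant upper and lower bounds on them.

"With high probability" (w.h.p.) and $o(\cdot)$ refer to convergence in probability as $n\to\infty$.

## III. Recovery Problem Statement

Draw $x_1,\dots,x_n$ independently from $\mu$ and set $D_{ij}=d(x_i,x_j)$. Fix a *rate* $p\in(0,1)$ and a *shape* $\nu$, which is a probability measure on $[-b,b]\setminus\{0\}$ for some $b$. Independently for each pair, let $\xi_{ij}$ be drawn from $\nu$ with probability $p$ and be zero otherwise. We observe
$$D'_{ij}=\max(0,D_{ij}+\xi_{ij}).$$
Put $\Delta=D'-D$, $p_+=\Pr(\xi>0)$ and $p_-=\Pr(\xi<0)$. Let $B$ be the set of *corrupted* pairs, those with $\xi\neq0$. The other pairs are *clean*.

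A *repair* is a metric $\widehat D$. Its cost is $\|\widehat D-D'\|_0$ for *sparsest repair* and $\|\widehat D-D'\|_1$ for *$\ell_1$ repair*. Its *error* is $H=\widehat D-D$. We use the three scenarios of [1], restricting the noise so that $D$ itself is admissible.

**Decrease Only Metric Repair (DOMR):** $\xi\ge0$, and we require $\widehat D\le D'$ entrywise.

**Increase Only Metric Repair (IOMR):** $\xi\le0$, and we require $\widehat D\ge D'$ entrywise.

**General Metric Repair:** neither the noise nor the repair is restricted in sign.

A program *recovers* if, for every $\varepsilon>0$, w.h.p. every optimum has $|H_e|>\varepsilon$ on at most $\varepsilon N$ pairs $e$. It *fails* if, for some $\varepsilon>0$, w.h.p. every optimum has $|H_e|>\varepsilon$ on more than $\varepsilon N$ pairs. Thus neither outcome depends on how ties are broken.

We use two facts throughout. First, an average over pairs or triples of a bounded function of their points and noise has variance $O(1/n)$, so it converges to its mean. Second, every $\ell_1$ optimum has $|H_e|\le\operatorname{diam}M+b$. Indeed, truncating $\widehat D$ at the largest entry of $D'$ leaves an admissible repair, and lowers the cost if it changes anything.

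## IV. Recovery by Metric Repair

### A. Decrease Only Metric Repair

In every scenario, it is enough to control the clean pairs.

**Lemma IV.1.** *Suppose that, for every $\varepsilon>0$, w.h.p. every optimum has $|H_e|>\varepsilon$ on at most $\varepsilon N$ clean pairs. Then the program recovers.*

*Proof.* Fix an $\varepsilon/4$-partition. By Hoeffding's inequality, there is $\kappa>0$ such that w.h.p. every pair $ij$ has at least $\kappa n$ indices $l$ with $il,jl$ clean and $x_l$ in the cell of $x_j$. For these $l$,
$$|H_{ij}|\le\widehat D_{jl}+|H_{il}|+D_{jl}\le|H_{il}|+|H_{jl}|+\varepsilon/2.$$
So a pair with error above $\varepsilon$ meets at least $\kappa n$ clean pairs with error above $\varepsilon/4$. Each pair meets fewer than $2n$ others. The pairs of the first kind therefore number at most $2/\kappa$ times those of the second kind, which is $o(N)$. ∎

Every decrease only repair is bounded above by the shortest path metric $D^A$ of $D'$ [2]. Hence every optimum changes exactly the pairs that $D^A$ changes [1]. Since $D\le D^A\le D'$, none of these is clean.

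**Corollary IV.2.** *DOMR recovers on every space, at every rate, under either cost.*

### B. Increase Only Metric Repair

Once increases are allowed, a wrong answer can be cheaper than the truth. The two lemmas here also apply to general repair.

**Lemma IV.3.** *Let $\gamma>0$. If w.h.p. some admissible repair costs at least $\gamma N$ less than $D$, the program fails. For the $\ell_1$ cost, w.h.p. every optimum also has $\|H\|_1\ge\gamma N$.*

*Proof.* Suppose $|H_e|\le\varepsilon$ outside a set of at most $\varepsilon N$ pairs. The saving over $D$ in $\ell_0$ cost is at most $\varepsilon N+\#\{e:0<|\Delta_e|\le\varepsilon\}$. The saving in $\ell_1$ cost is at most $\sum_e\min(|H_e|,b)\le(1+b)\varepsilon N$. For small $\varepsilon$, both are w.h.p. below $\gamma N$. The last claim is the triangle inequality for $\|\cdot\|_1$. ∎

For $0<\theta\le1$, call $(x,y)$ a *$\theta$-dead end* if $d(x,y)\ge\theta$,
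$$d(x,y)+d(y,z)-d(x,z)\ge\theta\,d(y,z)\quad\text{for all }z\in M,\tag{1}$$
and the same holds with $x,y$ exchanged. Let $E_r$ be the set of pairs obtained by moving each point of a $\theta$-dead end a distance less than $r$. Let $U_r$ be the set of points that occur in these pairs.

**Lemma IV.4.** *Let $M$ be a manifold or a convex body, and fix $\theta$. For all small $r$ there is a repair, increase only if $\xi\le0$, whose $\ell_q$ cost exceeds that of $D$ by at most $(c_q+o(1))N$, where*
$$c_0=Cr^m\mu(U_r)-\mu^2(E_r)\Pr(-r\le\xi<0),$$
$$c_1=Cr^{m+1}\mu(U_r)-r\,\mu^2(E_r)\Pr(\xi\le-r).$$

*Proof.* Put $h=7r/\theta$. Let $h_i=h$ if $x_i\in U_r$ and $h_i=0$ otherwise. For $i\ne j$ set $F_{ij}=\max(D_{ij},h_i+h_j)$. This is a maximum of two metrics, so it is metric.

Suppose $(x_i,x_j)\in E_r$. For small $r$ we have $F_{ij}=D_{ij}\ge\theta-2r$. We claim that
$$F_{ij}+F_{jl}-F_{il}\ge2r\quad\text{for all }l\ne i,j.$$
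If $F_{il}=h_i+h_l$, the left side is at least $\theta-2r-2h$, which suffices for small $r$. Otherwise $F_{il}=D_{il}$. Moving the points in (1) gives $D_{ij}+D_{jl}-D_{il}\ge\theta D_{jl}-5r$. Since $h_j=h$, we also have $F_{jl}-D_{jl}\ge\theta(h-D_{jl})$. Adding these proves the claim.

Consequently $F$ stays metric if each entry in $E_r$ is lowered by at most $r$. Lower each such entry that has $\xi<0$ by $\min(|\xi|,r)$. The result is at least $D'$ when $\xi\le0$.

Compared with $D$, a lowered entry saves $\min(|\xi|,r)$ in $\ell_1$ cost, and it saves one change if $|\xi|\le r$. Finally, $F_{ij}\neq D_{ij}$ requires that $D_{ij}<2h$ and that one endpoint lie in $U_r$. This has probability at most $Cr^m\mu(U_r)$, and the entry moves by at most $2h$. ∎

### C. General Metric Repair

To prove recovery, we place each corrupted pair in broken triangles without using any clean pair too often. Let $x,y,\zeta$ be independent with laws $\mu,\mu,\nu$. A *probe* is a random point $z$ that may depend on them. If $(x,z)$ and $(y,z)$ have densities at most $\Lambda_1$ and $\Lambda_2$, the probe has *load*
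$$\lambda=\frac{p(\Lambda_1+\Lambda_2)}{1-p}.$$

**Lemma IV.5.** *Suppose a probe has load $\lambda<1$, and the triangle with sides $\max(0,d(x,y)+\zeta)$, $d(x,z)$, $d(y,z)$ is almost surely broken. Then sparsest repair recovers, and the set $S$ changed by any optimum satisfies $|S\triangle B|=o(N)$. For IOMR, if the violated inequality always has $d(x,z)$ on the left, it suffices that $p\Lambda_2<1-p$.*

*Proof.* Blur $z$ in an $\eta$-partition, and let $k(x,y,\zeta;\cdot)$ be its conditional density, which is bounded. To each ordered triple $(i,j,l)$ with $ij$ corrupted and $il,jl$ clean, give the weight
$$\frac{k(x_i,x_j,\xi_{ij};x_l)}{2(n-2)(1-p)^2}.$$
Let $a_e$ be the total weight of the triples containing the pair $e$. Given the points and noise of $e$, this is a sum of $n-2$ independent terms of size $O(1/n)$. Its conditional variance is therefore $O(1/n)$. Its conditional mean is $1$ if $e\in B$ and at most $\lambda$ otherwise. Hence
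$$\sum_{e\in B}|a_e-1|+\sum_{e\notin B}(a_e-\lambda)_+=o(N).\tag{2}$$

Being broken is a strict inequality, so the unbroken triples have total weight $(\gamma_\eta+o(1))N$, where $\gamma_\eta\to0$ as $\eta\to0$. A broken triple whose corrupted pair is unchanged must contain a changed clean pair. By (2),
$$|B\setminus S|\le\lambda|S\setminus B|+(\gamma_\eta+o(1))N.$$
Optimality gives $|S|\le|B|$, that is, $|S\setminus B|\le|B\setminus S|$. Since $\eta$ is arbitrary, both sets have size $o(N)$, and Lemma IV.1 applies.

In the IOMR case, increasing $il$ cannot fix the triangle, so $jl$ must change. For clean $e$ we then count only the triples with $e=jl$, and $\Lambda_1$ is not needed. ∎

We need two facts about the unit sphere $\mathbb S^m$. First, an isometry-invariant measure on pairs is determined by the distribution of the distance $t$. Under $\mu^2$ this distribution is proportional to $\sin^{m-1}t\,dt$, which is symmetric under $t\mapsto\pi-t$. If a measure has density $f(t)$ and all distances are multiplied by $\gamma\in(0,1]$, the new density at $\gamma t$ is
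$$\frac{f(t)\sin^{m-1}t}{\gamma\sin^{m-1}(\gamma t)}\le\gamma^{-m}f(t),\tag{3}$$
by concavity of the sine.

The second fact adapts the familiar observation that entries in $[a,2a]$ always form a metric (see [10]). Let $\alpha,\beta\ge0$ with $\alpha+\beta=1$, and let $r$ be small. Define
$$A^-_e=D_e\text{ clipped to }[\beta r,\pi-r],\qquad A^+_e=D_e\text{ clipped to }[2\beta r,\pi-\alpha r].\tag{4}$$
*Every choice of entries in $[A^-_e,A^+_e]$ is metric.* Indeed, if $D_{ij}$ or $D_{jl}$ is at least $\pi-r$, then $A^-_{ij}+A^-_{jl}\ge\pi-\alpha r$. Otherwise the sum is at least $\max(D_{il},2\beta r)$. In both cases it is at least $A^+_{il}$.

**Theorem IV.6.** *On $\mathbb S^m$, sparsest general repair recovers for every shape if $p<1/(2^{m+1}+1)$, and fails for some shape if $p>2^{-m}$. Sparsest IOMR recovers for every admissible shape if $p<1/2$, and fails for some shape if $p>1/2$.*

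*Proof.* If $\zeta>0$, let $z$ be the midpoint of $x$ and $y$. If $\zeta<0$, let $z$ be the midpoint of $y$ and $-x$; then $d(y,z)=(\pi-t)/2$ and $d(x,z)=\pi-(\pi-t)/2$, where $t=d(x,y)$. The triangle is broken in both cases, and (3) gives $\Lambda_1=\Lambda_2=2^m$. For IOMR take $z=-x$, which gives $\Lambda_2=1$. Lemma IV.5 proves both recovery claims.

For failure, use (4) with $\beta=1$, and write $V(r)=\Pr(D_e\le r)$. We keep certain corrupted entries of $D'$ and set all other entries to $\max(D_e,r)$.

If $\nu$ is a point mass at $\delta\in(0,r)$, keep those with $r\le D_e\le2r-\delta$. The expected cost per pair exceeds that of $D$ by at most $V(r)-pV(2r-\delta)$. This is negative if $p>2^{-m}$ and first $r$, then $\delta$, is small.

If $\nu$ is a point mass at $-\delta$, keep those with $D_e\ge\pi-r+\delta$. This repair is increase only, and the excess is at most $(1-p)V(r)-pV(r-\delta)$. This is negative if $p>1/2$ and $\delta$ is small. Lemma IV.3 finishes both cases. ∎

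### D. Convex relaxation

For the $\ell_1$ cost, the uses of a pair on the left and on the right cancel. Tracking this cancellation gives an exact threshold.

Consider a finite measure on *tight* triples, those with $d(x,z)=d(x,y)+d(y,z)$. Let $L$ be the density of its $(x,z)$ marginal, and let $R$ be the sum of the densities of its $(x,y)$ and $(y,z)$ marginals. We call it a *certificate* if these densities exist and
$$R\ge p_-,\quad L\ge p_+,\quad \sup(R-L)<1-2p_+,\quad\sup(L-R)<1-2p_-.\tag{5}$$

**Lemma IV.7.** *If a certificate exists, $\ell_1$ repair recovers. For IOMR, the last condition in (5) can be omitted.*

*Proof.* Label the three sides of a triple independently. A right side gets the label $-$ with probability $p_-/R$, and the left side gets $+$ with probability $p_+/L$, evaluated at that side. All other labels are $0$. Put $p_0=1-p$. Counting right sides positively and left sides negatively, the sides with label $\sigma$ have net density $f_\sigma$, where
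$$f_-=p_-,\qquad f_+=-p_+,\qquad f_0=R-L-p_-+p_+.$$
By (5), $|f_0|\le\lambda p_0$ for some $\lambda<1$. Blur all three points in an $\eta$-partition. The identities for $f_\pm$ and the bound on $f_0$ persist. The labeled measure now has a bounded density $k$, and its triples are tight up to $6\eta$.

For an ordered triple $(i,j,l)$, let $\sigma_1,\sigma_2,\sigma_3$ be the signs of the noise on $ij,jl,il$. Give it the weight
$$\frac{k(x_i,x_j,x_l;\sigma_1,\sigma_2,\sigma_3)}{2(n-2)\,p_{\sigma_1}p_{\sigma_2}p_{\sigma_3}}.$$
The total weight is $(K+o(1))N$, where $K$ is the mass of the certificate. Let $w_e$ be the weight with $e$ on the right minus the weight with $e$ on the left. Let $\bar w_e$ be its mean given the points and noise of $e$. If that noise has sign $\sigma$, then $\bar w_e$ is the average of $f_\sigma/p_\sigma$ over the two orientations of $e$. So $\bar w_e=1$ if $\Delta_e<0$, $\bar w_e=-1$ if $\Delta_e>0$, and $|\bar w_e|\le\lambda$ if $e$ is clean. As in (2), $\sum_e|w_e-\bar w_e|=o(N)$.

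Since $\widehat D$ is metric, each triple of positive weight has $H_{ij}+H_{jl}-H_{il}\ge-6\eta$. Summing, and using that $H$ is bounded, gives
$$\sum_e\bar w_eH_e\ge-(6\eta K+o(1))N.$$
On the other hand, optimality gives
$$0\ge\sum_e\big(|H_e-\Delta_e|-|\Delta_e|\big)\ge\sum_e\bar w_eH_e+(1-\lambda)\sum_{e\notin B}|H_e|.$$
Since $\eta$ is arbitrary, $\sum_{e\notin B}|H_e|=o(N)$, and Lemma IV.1 applies. In IOMR, $H_e\ge0$ on clean pairs, so only the bound $\bar w_e\le\lambda$ is needed there. ∎

**Theorem IV.8.** *Put $P=1-(2^{m+1}+1)p_+$ and $Q=1-p_-$, and let*
$$\tau=\begin{cases}(P^{-1/m}+Q^{-1/m})^{-m}&\text{if }P>0,\\ P&\text{if }P\le0.\end{cases}$$
*On $\mathbb S^m$, general $\ell_1$ repair recovers if $p_-<\tau$ and fails if $p_->\tau$. Increase only $\ell_1$ repair recovers for every $p<1$.*

*Proof.* By calculus, $\tau$ is the minimum of $P\beta^{m+1}+Q\alpha^{m+1}$ over $\alpha,\beta\ge0$ with $\alpha+\beta=1$. Fix a minimizer. If $P>0$, it satisfies $P\beta^m=Q\alpha^m=\tau$.

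*Recovery.* Suppose $p_-<\tau$, so that $p_-\beta^{-m}<P$ and $p_-\alpha^{-m}<Q$. Our certificate is the sum of two invariant measures.

Put $u_0=\pi/(1+\beta)$. For the first measure, take with density $p_-$ the pairs $(x,y)$ at distance $\pi-u$, where $0<u<u_0$. Obtain $z$ by prolonging the geodesic beyond $y$ by $\beta u$. Then $d(x,z)=\pi-\alpha u$, so (3) shows that the left density $L_1$ is at most $p_-\alpha^{-m}$.

The sides $xy$ cover the distances in $(\pi-u_0,\pi)$, and the sides $yz$ cover $(0,\beta u_0)=(0,\pi-u_0)$. Since $\beta u\le u\le\pi-\beta u$, we have $\sin u\ge\sin\beta u$. So (3) shows that the right density satisfies $p_-\le R_1\le p_-\beta^{-m}$ almost everywhere.

For the second measure, take pairs $(x,z)$ with density $(p_+-L_1)_+$, and let $y$ be their midpoint. By (3), its right density is at most $2^{m+1}p_+$.

The sum has $R\ge p_-$ and $L=\max(L_1,p_+)$. Moreover,
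$$R-L\le p_-\beta^{-m}+(2^{m+1}-1)p_+<1-2p_+,$$
$$L-R\le\max(p_-\alpha^{-m},p_+)-p_-<1-2p_-.$$
This is (5). For IOMR, use only the first measure, with any $\beta<1$ such that $p\beta^{-m}<1$.

*Failure.* In (4), choose $A^-_e$ if $\xi_e<0$ and $A^+_e$ if $\xi_e>0$. If $e$ is clean, choose the point of $[A^-_e,A^+_e]$ nearest to $D_e$. Let
$$I(s)=\mathbb E(s-D_e)_+=\mathbb E(D_e-\pi+s)_+.$$
As $s\to0$, $I(s)\sim\kappa s^{m+1}$ for some $\kappa>0$. Relative to $D$, the cost of a pair changes as follows.

- If $\xi_e\le-2r$, it changes by $A^-_e-D_e$, with mean $I(\beta r)-I(r)$.
- If $\xi_e\ge2r$, it changes by $D_e-A^+_e$, with mean $I(\alpha r)-I(2\beta r)$.
- If $\xi_e=0$, the mean change is $I(\beta r)+I(\alpha r)$.

The remaining case contributes $O(r^{m+1})\Pr(0<|\xi|<2r)$. So the expected change per pair, divided by $\kappa r^{m+1}$, tends as $r\to0$ to
$$P\beta^{m+1}+Q\alpha^{m+1}-p_-=\tau-p_-.$$
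If this is negative, fix a small $r$ and apply Lemma IV.3. ∎

The threshold depends only on the signs of the noise. On $\mathbb S^2$, the critical rate for general $\ell_1$ repair is $1/9$ for positive noise, about $0.180$ for symmetric noise, and about $0.220$ for negative noise.

### E. Identifying the Recoverable Manifolds

On the sphere, the dead ends are the antipodal pairs, and $\mu^2(E_r)$ has order $r^m$. We show that every other manifold has many more. We use three published results.

1. *The wiedersehen theorem* (Green, Berger, Kazdan, Weinstein, Yang [11]–[14]). If $m\ge2$ and the cut locus of every point is a single point at a fixed distance, then $M$ is isometric to a round sphere.

2. *Distance functions* (see [16]). Away from $x$, the function $u=d(x,\cdot)$ is locally semiconcave, with linear modulus, in charts. Its set $D^*u(y)$ of limiting gradients consists of the unit arrival velocities of the minimizing geodesics from $x$ to $y$. Its superdifferential $D^+u(y)$ is their convex hull.

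3. *Propagation of singularities* (Albano and Cannarsa [15]). Let $u$ be semiconcave with linear modulus near $y\in\mathbb R^m$. If the topological boundary of $D^+u(y)$ is not contained in $D^*u(y)$, there is a nonconstant Lipschitz arc starting at $y$ along which $\operatorname{diam}D^+u$ has a positive lower bound.

**Lemma IV.9.** *If a manifold of dimension $m\ge2$ is not isometric to a round sphere, then for some $\theta$ we have $\mu^2(E_r)\ge cr^{m-1}$ for all small $r$.*

*Proof.* We first show that if two minimizing geodesics from $x$ reach $y$ at an angle of at least $\varphi>0$, then $(x,y)$ is a $\theta$-dead end for some $\theta=\theta(M,\varphi)$.

Choose $\theta'>0$ with $2-\theta'>2\cos(\varphi/4)$. By compactness, there is $s_0$ below the injectivity radius such that every exponential map has Lipschitz constant at most $(2-\theta')/(2\cos(\varphi/4))$ on the ball of radius $s_0$. Note that $d(x,y)\ge s_0$.

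Let $z=\exp_y(sv)$ with $|v|=1$ and $s\le s_0$. One of the two arrival velocities, say $g$, makes an angle of at least $\varphi/2$ with $v$. Then $|v+g|\le2\cos(\varphi/4)$. Passing through the point $\exp_y(-sg)$ gives
$$d(x,z)\le d(x,y)-s+(2-\theta')s.$$
This is (1) with $\theta'$ for $d(y,z)\le s_0$. The left side of (1) does not decrease as $z$ moves away from $y$ along a minimizing geodesic. So (1) holds for all $z$ with constant $\theta's_0/\operatorname{diam}M$. By uniform continuity of the geodesic flow over bounded times, the two geodesics also leave $x$ at an angle bounded below. The same argument therefore applies at $x$.

Next, call $x'$ an *antipode* of $x$ if $d(x,z)+d(z,x')=d(x,x')$ for all $z$. The set $W$ of points with an antipode is closed. Taking $z$ near $x$ shows that every geodesic from $x\in W$ minimizes until it reaches $x'$, so the cut locus of $x$ is $\{x'\}$. If $x,z\in W$, the sum of the four distances between $\{x,x'\}$ and $\{z,z'\}$ equals both $2d(x,x')$ and $2d(z,z')$. The wiedersehen theorem now shows that $W\ne M$. Hence $M\setminus W$ has positive measure.

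Fix $x\notin W$, and let $y$ maximize $u=d(x,\cdot)$. Then $0\in D^+u(y)$. Suppose the boundary of $D^+u(y)$ were contained in $D^*u(y)$, a set of unit vectors. The open unit ball meets $D^+u(y)$ and would miss its boundary, so it would lie inside it. Then $D^*u(y)$ would be the whole unit sphere. Every geodesic from $y$ would minimize exactly until it reached $x$, making $y$ an antipode of $x$. This is a contradiction.

Propagation of singularities and the first part of the proof now give an integer $k$ and an arc of diameter at least $1/k$, all of whose points form $(1/k)$-dead ends with $x$. A single $k$ works for a set of $x$ of positive outer measure. Put $\theta=1/k$. Each such arc contains at least $1/(2kr)$ points at mutual distances at least $2r$. So the section of $E_r$ at each of these $x$ has measure at least $cr^{m-1}$, and Fubini's theorem finishes the proof. ∎

**Theorem IV.10.** *Let $M$ be a manifold that is not isometric to a round sphere, and consider IOMR or general repair at any rate $p>0$.*

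*(a) $\ell_1$ repair fails whenever $p_->0$.*

*(b) Sparsest repair fails whenever $\limsup_{r\to0}\nu([-r,0))/r=\infty$.*

*Hence, for each of these four programs, a manifold is recovered at some positive rate for all admissible shapes if and only if it is a round sphere.*

*Proof.* A one-dimensional manifold is a round circle, so $m\ge2$. Lemmas IV.4 and IV.9 give
$$c_1\le Cr^{m+1}-cr^m\Pr(\xi\le-r),\qquad c_0\le Cr^m-cp\,r^{m-1}\nu([-r,0)).$$
Under the respective hypotheses these are negative for a suitable small $r$, and Lemma IV.3 applies. The shape with density proportional to $|s|^{-1/2}$ on $[-b,0)$ satisfies both hypotheses. Recovery on spheres of any radius follows from Theorems IV.6 and IV.8 by scaling. ∎

## V. Euclidean data

The Euclidean experiments in [1] use planar points and noise uniform on $[-b,0]$ or $[-b,b]$. We call these two shapes *uniform*. From now on, $M\subset\mathbb R^m$ is a convex body with $m\ge2$, and the scenario is IOMR or general repair. Constants may depend on $M$ and $\nu$.

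Probes also bound the error of $\ell_1$ repair when it fails.

**Lemma V.1.** *Let $z^+$ and $z^-$ be probes whose loads sum to at most $1/2$, and put*
$$\bar s=\mathbb E\big[d(x,z^+)+d(y,z^+)-|d(x,z^-)-d(y,z^-)|\big].$$
*Then every $\ell_1$ optimum has $\|H\|_1\le(4p\bar s+o(1))N$.*

*Proof.* The triangle inequalities for $\widehat D$ and $D$ give
$$(H_{ij})_+\le|H_{il}|+|H_{jl}|+D_{il}+D_{jl}-D_{ij},$$
$$(-H_{ij})_+\le|H_{il}|+|H_{jl}|+D_{ij}-|D_{il}-D_{jl}|.$$
Sum these with the weights from Lemma IV.5 for $z^+$ and $z^-$ respectively. By (2) and the boundedness of $H$,
$$\sum_{e\in B}|H_e|\le\tfrac12\sum_{e\notin B}|H_e|+(p\bar s+4\eta+o(1))N.$$
Comparing the cost with that of $D$ gives $\sum_{e\notin B}|H_e|\le\sum_{e\in B}|H_e|$. Combine the two bounds and let $\eta\to0$. ∎

Write $t=|x-y|$, and let $g$ be the length of the chord of $M$ through $x$ and $y$, minus $t$. If $g\le\delta$, both points lie within $\delta$ of $\partial M$, a region of measure at most $C\delta$. We build probes from three kinds of points.

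- The *midpoint* is $(x+y)/2$. Both of its densities are at most $2^m$.
- The *extension* lies on the chord at distance $g/3$ beyond whichever of $x,y$ has more room beyond it.
- A *neighbor at scale $\delta\le\operatorname{diam}M$* is uniform on $\{z\in M:\delta/4\le|z-y|<\delta/2\}$.

The last set has measure at least $c\delta^m$. This follows by compactness for $\delta=\operatorname{diam}M$, and then by contracting toward $y$.

**Lemma V.2.** *These points contribute to the densities of $(x,z)$ and $(y,z)$ as follows.*

*(i) An extension used with probability at most $q(g)$, given $x,y$, contributes at most $C+C\sup_g q(g)g^{1-m}$ to each.*

*(ii) A neighbor at a fixed scale $\delta$, used only when $g\le\delta$, contributes at most $C$ to $(x,z)$ and at most $C\delta^{1-m}\mathbf 1[\delta/4\le|y-z|<\delta/2]$ to $(y,z)$.*

*(iii) A neighbor at scale $t$ contributes at most $C$ to each.*

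*Proof.* (i) By the Blaschke–Petkantschin formula [17], $dx\,dy$ is a constant multiple of $(v-u)^{m-1}du\,dv\,d\ell$. Here $\ell$ is the oriented line from $x$ to $y$, and $u<v$ are their coordinates on the chord $[0,T]$. By symmetry, assume that $z$ lies beyond $y$. Its coordinate is $w=v+(u+T-v)/3$. The affine maps $(u,v)\mapsto(u,w)$ and $(u,v)\mapsto(v,w)$ have absolute Jacobians $2/3$ and $1/3$. The two densities are therefore at most $\frac32\big(t/(t+g/3)\big)^{m-1}\le\frac32$ and $3q(g)(3t/g)^{m-1}$.

(ii) The conditional density of $z$ is at most $C\delta^{-m}$. Given $x,z$, the possible $y$ have measure at most $C\delta^m$. Given $y,z$, the possible $x$ have measure at most $C\delta$.

(iii) All three distances are within constant factors of each other. If two of the points are at distance $s$, the third lies in a set of measure at most $Cs^m$, and the conditional density of $z$ is at most $Cs^{-m}$. ∎

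**Theorem V.3.** *Let $M\subset\mathbb R^m$ be a convex body with $m\ge2$.*

*(a) If $\nu$ gives positive mass to negative values, $\ell_1$ repair fails for every $p$. For all small $p$, w.h.p. every optimum satisfies*
$$c\,p^{(m+2)/(m-1)}\le\|H\|_1/N\le C\,p^{(m+2)/(m-1)}.$$

*(b) If $\nu$ is uniform and $m\ge3$, sparsest repair fails for every $p$.*

*(c) If $\nu$ is uniform and $m=2$, sparsest repair recovers for all small $p$. It changes exactly the corrupted pairs, up to $o(N)$ exceptions.*

*Proof.* We begin with the dead ends. Let $M$ contain the ball of radius $\rho$ about the origin, and put $\kappa=\rho/(2\operatorname{diam}M)$. Take $x,y\in\partial M$ whose segment passes within $\rho/2$ of the origin. Then $t\ge\rho$, and the unit vector $a=(y-x)/t$ has inner product at least $\kappa$ with an outer unit normal at $y$.

For $z\in M$ and $s=|z-y|$, it follows that $a\cdot(z-y)\le s\sqrt{1-\kappa^2}$. Hence $|z-x|^2\le(s+t)^2-\kappa^2st$, and
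$$t+s-|z-x|\ge\frac{\kappa^2\rho}{3\operatorname{diam}M}\,s.$$
The same holds at $x$, so these pairs are $\theta$-dead ends for a fixed $\theta$.

They include all boundary pairs with $x$ in a sufficiently narrow cone from the origin and $y$ in the opposite cone. Scaling $x$ and $y$ separately by factors in $(1-r/\operatorname{diam}M,1]$ shows that $\mu^2(E_r)\ge cr^2$. Both points of every dead end lie on $\partial M$, since otherwise the segment could be prolonged. So $\mu(U_r)\le Cr$, and Lemma IV.4 gives
$$c_0\le Cr^{m+1}-cr^2\Pr(-r\le\xi<0),\qquad c_1\le Cr^{m+2}-cr^3\Pr(\xi\le-r).$$
For uniform noise, the first bound is $Cr^{m+1}-cpr^3$. It is negative for small $r$ when $m\ge3$, which proves (b) by Lemma IV.3. The second bound is at most $Cr^{m+2}-cpr^3$ for small $r$. Taking $r$ to be a small constant times $p^{1/(m-1)}$ proves failure and the lower bound in (a).

For the upper bound, let $z^+$ be the midpoint. Let $z^-$ be the extension if $g>r$, and a neighbor at scale $r$ otherwise. By Lemma V.2, the loads sum to at most $Cpr^{1-m}$ for small $p$ and $r$. This is at most $1/2$ when $r$ is a large constant times $p^{1/(m-1)}$. The quantity averaged in $\bar s$ vanishes if $g>r$ and is at most $r$ otherwise. Thus $\bar s\le r\Pr(g\le r)\le Cr^3$, and Lemma V.1 completes (a).

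For (c), use the midpoint if $\zeta>0$. If $\zeta=-\delta<0$, use a neighbor at scale $t$ when $\delta\ge t$, a neighbor at scale $\delta$ when $g\le\delta<t$, and the extension otherwise. The triangle is always broken. For the midpoint and the extension, it was tight before the corruption. For a neighbor, $2|y-z|$ is less than the amount $\min(\delta,t)$ by which the distance dropped.

The extension is used with probability at most $\Pr(|\zeta|<g)\le g/b$. Since $m=2$, its contributions in Lemma V.2(i) are bounded. Averaging (ii) over $\delta$ gives a density for $(y,z)$, at distance $s$, of at most $Cs^{-1}\Pr(|\zeta|\le4s)\le C$. All other contributions are bounded as well. The load is therefore at most $Cp/(1-p)$, and Lemma IV.5 applies for small $p$. ∎

## VI. Conclusions

Whether an optimal repair is right depends on the global geometry of the data and on the cost. For planar points with uniform noise at a small rate, the sparsest repair finds almost all the corrupted entries and restores almost all distances to within $o(1)$. The $\ell_1$ repair keeps a bias of order $p^4$, although it is within a constant factor of the sparsest [5]. The failures proved here belong to the objectives, so better solvers cannot remove them, but they do not rule out other estimators.

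Our results concern most pairs, in the limit of many points, when all distances are observed. We have not treated the critical case $p_-=\tau$, and Theorem IV.6 locates the threshold of sparsest general repair only within a factor $2+2^{-m}$. It would also be interesting to classify the manifolds that sparsest repair recovers under uniform noise, which Theorem IV.10(b) does not cover.

## References

[1] A. C. Gilbert and L. Jain, "If it ain't broke, don't fix it: Sparse metric repair," arXiv:1710.10655, 2017.

[2] J. Brickell, I. S. Dhillon, S. Sra, and J. A. Tropp, "The metric nearness problem," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

[3] C. Fan, B. Raichel, and G. Van Buskirk, "Metric violation distance: Hardness and approximation," in *SODA*, 2018.

[4] V. Cohen-Addad, C. Fan, E. Lee, and A. de Mesmay, "Fitting metrics and ultrametrics with minimum disagreements," in *FOCS*, 2022.

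[5] C. Fan, "Metric repair and testing via metric nearness," arXiv:2612.20704, 2026.

[6] A. Etgar and A. Gilbert, "Metric repair is two problems: Which edges, and what weights," arXiv:2608.07715, 2026.

[7] L. Blouvshtein and D. Cohen-Or, "Outlier detection for robust multi-dimensional scaling," arXiv:1802.02341, 2018.

[8] H. Huang, P. Jiradilok, and E. Mossel, "Denoising distances in metric measure spaces," arXiv:2606.18301, 2026.

[9] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[10] G. Kozma, T. Meyerovitch, R. Peled, and W. Samotij, "What does a typical metric space look like?" arXiv:2104.01689, 2021.

[11] L. W. Green, "Auf Wiedersehensflächen," *Ann. of Math.*, vol. 78, 1963.

[12] A. L. Besse, *Manifolds All of Whose Geodesics Are Closed*. Springer, 1978. Appendices D (M. Berger) and E (J. L. Kazdan).

[13] A. Weinstein, "On the volume of manifolds all of whose geodesics are closed," *J. Differential Geom.*, vol. 9, 1974.

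[14] C. T. Yang, "Odd-dimensional wiedersehen manifolds are spheres," *J. Differential Geom.*, vol. 15, 1980.

[15] P. Albano and P. Cannarsa, "Structural properties of singularities of semiconcave functions," *Ann. Scuola Norm. Sup. Pisa*, vol. 28, 1999. See also Proposition 3.3 of P. Cannarsa and W. Cheng, arXiv:2101.02075.

[16] C. Mantegazza and A. C. Mennucci, "Hamilton–Jacobi equations and distance functions on Riemannian manifolds," *Appl. Math. Optim.*, vol. 47, 2003.

[17] R. Schneider and W. Weil, *Stochastic and Integral Geometry*. Springer, 2008.
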